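# Penalized hazards regression needs no burn-in stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable algorithms for folded-concave penalized regression begin with a Lasso fit, follow a regularization path, or impose a side constraint. We show that Cox's model needs none of these. For sub-Gaussian covariates with continuous distributions, the proximal gradient method started at zero, with one fixed tuning parameter, attains the oracle rate once $n\gtrsim s\log p$. The norm of the coefficient vector may be as large as $cn/\log n$, and the objective need not be locally convex. The reason is that shrinking the true coefficients does not inflate the martingale residuals, which keeps all iterates in a tube of bounded radius around the true direction. We also establish the strong oracle property, and show that the same algorithm can fail on the same data if least squares replaces the partial likelihood.

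**Keywords**: Cox's proportional hazards model, initialization, martingale residuals, nonconvexity, oracle property, signal strength.

## 1 Introduction

When a survival study has many more covariates than patients, it is common to select risk factors by minimizing
$$
F(\beta)=\mathcal L(\beta)+\mathcal P(\beta),\qquad \mathcal P(\beta)=\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{1.1}
$$
Here $\mathcal L$ is the negative log partial likelihood and $p_\lambda$ is a folded-concave penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). Since $F$ is nonconvex, the estimator depends on where the algorithm starts.

Fan, Gong and Sun (2021) proposed a two-stage method, TLAMM. A burn-in stage solves the Lasso in order to enter a small region around the true vector $\beta^*$ where $F$ is sparsely convex. A second stage runs the local adaptive majorize-minimization (LAMM) algorithm on $F$. Their guarantees rest on a localized sparse eigenvalue condition, verified for $n\gtrsim s^2\log p$, in which the curvature of the loss dominates the concavity of the penalty. They credit the stability of the method to the burn-in.

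We ask what happens if the burn-in is deleted. Local arguments cannot decide this. The origin is at distance $\Gamma=\|\beta^*\|_2$ from the truth, and $\Gamma\asymp\sqrt s$ already when the $s$ nonzero log hazard ratios have constant size. Moreover, a noise coefficient that becomes large on the way is no longer shrunk by the penalty. Our answer has three parts.

1. Started at zero, every LAMM iterate stays within a bounded distance of the line through $\beta^*$, uniformly over $\Gamma\le cn/\log n$.
2. The iterates reach the oracle rate geometrically when $n\gtrsim s\log p$. No relation between curvature and concavity is needed. Under further conditions they converge to the oracle estimator itself.
3. The corresponding statement for least squares is false.

Section 2 describes the algorithm and the conditions. Section 3 studies the loss between $0$ and $\beta^*$. Section 4 gives the statistical and computational results, Section 5 treats least squares, and Section 6 discusses limitations. Proofs are in the appendix.

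**Related Work**: Bradic, Fan and Jiang (2011) proved oracle properties for a local solution of (1.1). Huang et al. (2013) proved oracle inequalities for the Lasso in Cox's model, in the regime $s^2\log p\lesssim n$. Algorithmic oracle results use a Lasso initialization (Fan, Xue and Zou, 2014; Fan et al., 2018) or path following (Wang, Liu and Zhang, 2014). Recent procedures for Cox's model keep this practice (van Cutsem and Sardy, 2025).

The closest result without a warm start is that of Loh and Wainwright (2015). It imposes a constraint $\|\beta\|_1\le R$ with $\|\beta^*\|_1\le R\lesssim1/\lambda$, and for SCAD and MCP it bounds the concavity by the restricted curvature. Both requirements fail in Cox's model when $\Gamma$ is large.

Several of our tools are borrowed. Large signals have been studied for unpenalized logistic regression by Kuchelmeister and van de Geer (2024) and Chardon, Lerasle and Mourtada (2024). Like them we separate the radial and transverse errors, and the latter paper also has a condition on two-dimensional marginals. Comparing gradient iterates with multiples of a fixed vector is a device from the study of implicit bias (Ji and Telgarsky, 2019). Lemma 4 adapts the small-ball method of Mendelson (2015). Appendix F uses a finite-length argument in the style of Attouch, Bolte and Svaiter (2013).

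**Notation**: Let $S$ be the support of $\beta^*$, and let $s=|S|\ge1$, $u=\beta^*/\Gamma$ and $\lambda_n=\sqrt{\log p/n}$. Write $\Delta=\Delta^\parallel u+\Delta^\perp$ with $\Delta^\perp\perp u$, and define
$$
\|\Delta\|_t^2=\frac{(\Delta^\parallel)^2}{(1+t)^2}+\|\Delta^\perp\|_2^2 .
$$
The subscripts $1,2,\infty$ keep their usual meaning. The norm $\|\cdot\|_\Gamma$ measures relative error along $\beta^*$ and absolute error across it. It is equivalent to $\|\cdot\|_2$ when $\Gamma$ is bounded. Taking $\alpha=\Delta^\parallel/(1+\Gamma)$ gives
$$
\Delta=\alpha\beta^*+v,\qquad |\alpha|\le\|v\|_2=\|\Delta\|_\Gamma,\qquad v_{S^c}=\Delta_{S^c}. \tag{1.2}
$$
We write $x_+=\max(x,0)$. Unless stated otherwise, positive constants $C,c,C_0,\dots$ depend only on the parameters $K,\delta_*,a,\mu,\phi_0,\gamma_u$ introduced below.

## 2 Methodology

Let $(X_i,T_i,T_i^c)$, $i\le n$, be i.i.d. Given $X_i\in\mathbb R^p$, the survival time $T_i$ has hazard $\lambda_0(\cdot)\exp(X_i^\top\beta^*)$ and is independent of the censoring time $T_i^c$. We observe $X_i$, $Z_i=\min(T_i,T_i^c)$ and the failure indicator $\delta_i$. The design matrix is $\mathbf X$.

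Let $i_1,\dots,i_m$ be the observed failures in time order, with risk sets $\mathcal R_l=\{i:Z_i\ge Z_{i_l}\}$. Put
$$
\pi_l^\beta(i)=\frac{1\{i\in\mathcal R_l\}e^{X_i^\top\beta}}{\sum_{i'\in\mathcal R_l}e^{X_{i'}^\top\beta}},\qquad
\mathcal L(\beta)=-\frac1n\sum_{l=1}^m\log\pi_l^\beta(i_l),\qquad H_i(\beta)=\sum_{l=1}^m\pi_l^\beta(i).
$$
The martingale residuals are $\delta_i-H_i(\beta)$. We have $\sum_iH_i(\beta)=m$ and $\nabla\mathcal L(\beta)=-n^{-1}\sum_i\{\delta_i-H_i(\beta)\}X_i$.

Let $h=\mathcal P-\lambda\|\cdot\|_1$ and $\tilde{\mathcal L}=\mathcal L+h$. We study the second stage of TLAMM, started at $\beta^0=0$:
$$
\beta^{k+1}=\arg\min_b\Psi_k(b),\qquad
\Psi_k(b)=\tilde{\mathcal L}(\beta^k)+\langle\nabla\tilde{\mathcal L}(\beta^k),b-\beta^k\rangle+\frac{\phi_{k+1}}2\|b-\beta^k\|_2^2+\lambda\|b\|_1. \tag{2.1}
$$
Each update is one soft-thresholding step. Given fixed $\phi_0>0$ and $\gamma_u>1$, the line search starts $\phi_{k+1}$ at $\max(\phi_0,\phi_k/\gamma_u)$ and multiplies it by $\gamma_u$ until $F(\beta^{k+1})\le\Psi_k(\beta^{k+1})$. Since $h$ is concave and $\nabla^2\mathcal L\preceq\max_i\|X_i\|_2^2\,I$,
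$$
\phi_0\le\phi_k\le\bar\phi:=\max\{\phi_0,\gamma_u\max_i\|X_i\|_2^2\}.
$$
We measure progress by the accumulated step size $\tau_k=\sum_{r=1}^k1/\phi_r\ge k/\bar\phi$.

**Condition 1.** For all $v$, $\mathbb E\exp(v^\top X_1)\le\exp(K^2\|v\|_2^2/2)$. Every orthogonal projection of $X_1$ onto a line or a plane has a density bounded by $K$. Also $\mathbb P(\delta_1=1)\ge\delta_*>0$.

This covers centered Gaussian covariates whose covariance has eigenvalues bounded away from $0$ and $\infty$. The baseline hazard is arbitrary, censoring may depend on all covariates, and no fraction of the sample has to remain at risk at the end of the study.

**Condition 2.** We have $p_\lambda(0)=0$. The derivative $p_\lambda'$ is nonincreasing and $\mu$-Lipschitz on $[0,\infty)$, equals $\lambda$ at $0$, and vanishes on $[a\lambda,\infty)$.

SCAD and MCP satisfy this for every fixed shape parameter.

**Condition 3.** For a sufficiently large constant $A$ and a sufficiently small constant $c_0$,
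$$
3\le n\le p\le e^{\sqrt n},\qquad \lambda\ge A\lambda_n,\qquad \lambda^2s\le c_0,\qquad (1+\Gamma)\log n\le c_0n .
$$

The choice $\lambda=A\lambda_n$ uses no knowledge of $s$ or $\Gamma$.

## 3 Geometry along the True Direction

In linear regression, the mean squared residual at $tu$ grows like $(\Gamma-t)^2$. Cox's model behaves differently.

**Proposition 1.** For any design, any baseline hazard, any conditionally independent censoring and every $t\in[0,\Gamma]$,
$$
\mathbb E\sum_i\{\delta_i-H_i(tu)\}^2\le\mathbb Em,\qquad \mathbb P\Big\{\sum_iH_i(tu)^2>8n\Big\}\le 720n^{-2}+e^{-\sqrt n}.
$$

This lets us describe the loss at every scale between $0$ and $\Gamma$. Let $q_*=\lceil\log_2(1+\Gamma)\rceil$. Define the grid $\mathcal T=\{t_0,\dots,t_{q_*}\}$ by $t_0=0$ and $1+t_q=2^{q-q_*}(1+\Gamma)$ for $q\ge1$. Set
$$
V(t)=\frac mn\log\frac n{1+t}.
$$

**Theorem 1.** Suppose that Conditions 1–3 hold.

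(i) With probability at least $1-C/n$, for all $\beta\in\mathbb R^p$ and $t\in\mathcal T$,
$$
F(\beta)\ge V(\|\beta\|_2)+\tfrac12\mathcal P(\beta)-C_0,\qquad \mathcal L(tu)\le V(t)+C_0. \tag{3.1}
$$

(ii) For each $E\ge1$ there is $R(E)\ge1$ with the following property. Fix any $P_0>0$, and let $A$ and $1/c_0$ be large in terms of $E$ and $P_0$. With probability at least $1-C_E/n$, whenever $t\in\mathcal T$ and
$$
\mathcal L(\beta)\le V(t)+E,\qquad\|\beta\|_2\le E(1+t),\qquad\mathcal P(\beta)\le P_0,
$$
we have $\|\beta^\perp\|_2\le R(E)$ and $1+t\le R(E)(1+\beta^\parallel_+)$.

(iii) There is a random variable $W\ge0$ with $\mathbb EW^2\le Cs/n$ such that, with probability at least $1-C/n$, for all $\Delta$,
$$
\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)\ge c_1\min(\|\Delta\|_\Gamma^2,\|\Delta\|_\Gamma)-W\|\Delta\|_\Gamma-C_1\lambda_n\|\Delta_{S^c}\|_1. \tag{3.2}
$$

Part (i) says that $tu$ is nearly optimal among all vectors of its length. Part (ii) says that every nearly optimal vector of that length lies in a tube around the true direction. The induction in Appendix D relies on the fact that $R(E)$ does not depend on $P_0$.

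**Remark 1.** The proof also shows that $u^\top\nabla^2\mathcal L(\beta^*)u=O_{\mathbb P}(\Gamma^{-2})$. So when $\Gamma\to\infty$, the sparse eigenvalues cannot dominate the concavity of a fixed SCAD or MCP penalty. In addition, the Lasso satisfies $\lambda\|\hat\beta\|_1\le\mathcal L(0)\le\log n$. If $\Gamma\ge2\lambda^{-1}\log n$, a Lasso burn-in therefore ends at distance at least $\Gamma/2$ from $\beta^*$.

## 4 Theoretical Results

Throughout this section, $\varepsilon_0\in[1/\log p,1)$ and $a_*$ is a sufficiently large constant.

### 4.1 Statistical Properties

**Theorem 2 (Weak Oracle Property).** Suppose that Conditions 1–3 hold, and let $s_w=|\{j\in S:|\beta_j^*|<a_*\lambda\}|$. With probability at least $1-\varepsilon_0$, the iterates (2.1) satisfy, for all $k\ge0$,
$$
\|(\beta^k)^\perp\|_2\le C,\qquad \mathcal P(\beta^k)\le C,\qquad 1+(\beta^k)^\parallel_+\ge c\min(\sqrt{\tau_k},1+\Gamma), \tag{4.1}
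$$
and
$$
\|\beta^k-\beta^*\|_\Gamma^2\le C\Big\{\exp\Big(-\frac{c\tau_k}{(1+\Gamma)^2}\Big)+\frac s{n\varepsilon_0}+\lambda^2s_w\Big\}. \tag{4.2}
$$

If $\min_{j\in S}|\beta^*_j|\ge a_*\lambda$, the limiting error has the oracle order $\sqrt{s/n}$. Without any minimal signal condition it is at most of order $\lambda\sqrt s$.

Display (4.1) explains why no burn-in is needed. The iterate grows while its transverse error stays bounded. On the scale of the normalized vector $\beta^k/\|\beta^k\|_2$, the threshold is $\lambda/\|\beta^k\|_2$, and it shrinks as the direction improves. The algorithm thus follows a regularization path without being told to.

Let $\hat\beta^0$ be the oracle estimator, which minimizes $\mathcal L$ over vectors supported in $S$.

**Theorem 3 (Strong Oracle Property).** Suppose that Conditions 1–3 hold and $s(s+\log^2n)\le c_0\varepsilon_0n$. There is an event of probability at least $1-\varepsilon_0$ on which $\hat\beta^0$ exists and is unique, and on which
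$$
\min_{j\in S}|\hat\beta^0_j|\ge a_*\lambda,\qquad\|\nabla\mathcal L(\hat\beta^0)\|_\infty\le c_2\lambda \tag{4.3}
$$
imply that $\operatorname{supp}(\beta^k)=S$ for all large $k$ and
$$
\|\beta^k-\hat\beta^0\|_\Gamma^2\le C\exp\{-c\tau_k/(1+\Gamma)^2\}\quad\text{for all }k\ge0. \tag{4.4}
$$
Suppose also that $X_1$ is Gaussian, that censoring depends on the covariates only through those in $S$, and that $\min_{j\in S}|\beta_j^*|\ge C\{\lambda+\sqrt{s/(n\varepsilon_0)}\}$. Then the event can be chosen so that (4.3) holds on it.

The requirements (4.3) are of the kind used by Fan, Xue and Zou (2014). Their remaining requirement, an accurate initial estimator, has disappeared.

### 4.2 Computational Theory

**Theorem 4.** On the events of Theorems 2 and 3, the exponential terms in (4.2) and (4.4) are at most $\varepsilon^2$, for any $\varepsilon\in(0,1/2]$, after
$$
C\bar\phi\,(1+\Gamma)^2\log(1/\varepsilon)
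$$
iterations. Conversely, $\|\beta^k-\beta^*\|_2\le\Gamma/2$ requires $\tau_k\ge c\Gamma^2/\log(2+\Gamma)$.

The time scale $\Gamma^2$ is therefore sharp up to a logarithm. For comparison, Fan, Gong and Sun (2021) bound the burn-in alone by $(1+\gamma_u)^2R^2\rho_c^2/\varepsilon_1^2$ iterations. There $R\lesssim\Gamma+\lambda\sqrt s$, $\rho_c$ is a Lipschitz constant of the gradient, and $\varepsilon_1\le\lambda$. Our bound has a logarithm in place of the factor $\varepsilon_1^{-2}\ge\lambda^{-2}$. Neither $\rho_c$ nor $\bar\phi=O_{\mathbb P}(p)$ is free of the dimension.

## 5 Comparison with Least Squares

Suppose that $\lambda_0\equiv1$ and there is no censoring. Let $y_i=-\log T_i-\gamma_E$, where $\gamma_E$ is Euler's constant. Then $y_i=X_i^\top\beta^*+\epsilon_i$ with centered Gumbel errors. One could therefore estimate the same $\beta^*$ from the same data by using the loss $\|y-\mathbf X\beta\|_2^2/(2n)$ in (2.1).

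**Proposition 2.** Let $p=2n$, $X_i\sim N(0,I)$ and $\lambda=A\lambda_n$ with $A$ fixed. Let $p_\lambda$ be SCAD or MCP. If $\Gamma\ge Cn\lambda$, then with probability tending to one the least squares iterates started at zero satisfy $\inf_k\|\beta^k-\beta^*\|_2\ge\Gamma/2$.

Consider $\sqrt{n\log n}\ll\Gamma\ll n/\log n$ and $s\log n\ll n$. The relative error of the algorithm then tends to zero under the partial likelihood, and stays at least $1/2$ under least squares. We do not claim that the threshold $n\lambda$ is sharp.

## 6 Discussion

For the designs considered here, the second stage of TLAMM is a provable algorithm by itself. It works at sample size $s\log p$, and at signal strengths where local convexity fails and the Lasso is far from the truth.

Our results concern the trajectory and its limit, and make no claim about the global minimizer of (1.1). Unlike Fan, Gong and Sun (2021), we require covariates that are fixed in time and continuously distributed. The constant $A$ is not optimized. Finally, we bound the line search parameter by its worst case $\bar\phi$. Whether $\phi_k$ stays bounded along the trajectory is open.

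# Appendix

Write $z_i=X_i^\top u$ and $n_t=n/(1+t)$. Let $\mathcal F_l$ be generated by all covariates and censoring times, the first $l$ observed failure times, and the labels $i_1,\dots,i_{l-1}$. Then $\{l\le m\}$ and $\mathcal R_l$ are $\mathcal F_l$-measurable, and the conditional law of $i_l$ given $\mathcal F_l$ is $\pi_l^{\beta^*}$ (Cox, 1975). Terms with $l>m$ are zero.

If $g$ is an $\mathcal F_l$-measurable nondecreasing function and $0\le t\le\Gamma$, then
$$
\sum_i\pi_l^{tu}(i)g(z_i)\le\mathbb E\{g(z_{i_l})\mid\mathcal F_l\}. \tag{A.1}
$$
Indeed, equality holds at $t=\Gamma$. The derivative of the left side in $t$ is the covariance of $z$ and $g(z)$ under $\pi_l^{tu}$, which is nonnegative.

## A Technical Lemmas

**Lemma 1.** Let $U(\beta)=\sum_{j\notin S}|\beta_j|p_\lambda'(|\beta_j|)$. For all $\beta$,
$$
\lambda\|\beta\|_1\le2\mathcal P(\beta)+\sqrt{2\mu\mathcal P(\beta)}\,\|\beta\|_2, \tag{A.2}
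$$
$$
\lambda\|\beta_{S^c}\|_1\le U(\beta)+\mu\|\beta^\perp\|_2^2,\qquad 0\le U(\beta)\le\mathcal P(\beta)\le U(\beta)+\tfrac\mu2\|\beta^\perp\|_2^2+a\lambda^2s. \tag{A.3}
$$

*Proof.* Since $p_\lambda'(x)\ge\lambda-\mu x$, we have $p_\lambda(x)\ge\lambda x/2$ for $x\le\lambda/\mu$. Hence at most $2\mu\mathcal P(\beta)/\lambda^2$ coordinates exceed $\lambda/\mu$ in absolute value. Cauchy–Schwarz on those coordinates gives (A.2). For (A.3), use in addition $0\le p_\lambda(x)-xp_\lambda'(x)\le\mu x^2/2$, $p_\lambda\le a\lambda^2$ and $\beta_{S^c}=(\beta^\perp)_{S^c}$. ∎

**Lemma 2.** With probability at least $1-C/n$, we have $m\ge\delta_*n/2$ and:

(a) $\|\mathbf X\Delta\|_1/n\le C(\|\Delta\|_2+\lambda_n\|\Delta\|_1)$ for all $\Delta$;

(b) for each $t\in\mathcal T$, every interval of length $2/(1+t)$ contains at most $Cn_t$ of the $z_i$;

(c) $\max_j\sum_iX_{ij}^4\le Cn$.

*Proof.* The bound on $m$ is Hoeffding's inequality.

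For (a), let $r=\lceil\lambda_n^{-2}\rceil$, so that $r\log p\le2n$. Take a $1/2$-net of the unit sphere of each $r$-dimensional coordinate subspace. There are at most $(5p)^r\le e^{Cn}$ points in all. Bernstein's inequality then gives $\|\mathbf X\Delta\|_2\le C\sqrt n\|\Delta\|_2$ for all $r$-sparse $\Delta$, with probability at least $1-e^{-n}$. Split a general $\Delta$ into blocks of $r$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt r$.

For (b), condition on $z_i$. The number of other points in $[z_i,z_i+2/(1+t)]$ is binomial with mean at most $2Kn_t$, and $n_t\ge\log n$. Apply Chernoff's bound and a union bound over $i$ and $t$.

For (c), the $r$th largest value of $X_{ij}^2$ in column $j$ exceeds $2K^2\{\log(2en/r)+3r^{-1}\log p\}$ with probability at most $p^{-3}$, by a union bound over sets of $r$ rows. Outside these $np$ events, $\sum_iX_{ij}^4\le C(n+\log^2p)\le Cn$. ∎

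**Lemma 3.** For any data and any $\beta$, $\mathcal L(\beta)\ge V(\|\mathbf X\beta\|_1/n)-5$.

*Proof.* Let $m_\nu$ count the failures with $\lfloor X_i^\top\beta\rfloor=\nu$. If $i_l$ is the $r$th last of them, then $\pi_l^\beta(i_l)\le e/r$. Thus
$$
n\mathcal L(\beta)\ge\sum_\nu(\log m_\nu!-m_\nu)\ge\sum_\nu m_\nu\log m_\nu-2m .
$$
Put $x=1+\|\mathbf X\beta\|_1/n$. Then $\sum_{\nu\in\mathbb Z}e^{-|\nu|/x}\le3x$ and $\sum_\nu m_\nu|\nu|\le nx$. Gibbs' inequality gives $\sum_\nu m_\nu\log(m_\nu/m)\ge-m\log(3x)-n$. Finally, $m\log m\ge m\log n-n/e$. ∎

The next lemma transfers anti-concentration from the design to the risk-set distributions, at every scale.

**Lemma 4.** For each $\epsilon\in(0,1)$ there is $\kappa=\kappa(\epsilon,K)\in(0,1/2]$ such that the following holds with probability at least $1-C_\epsilon/n$, if $c_0$ is small in terms of $\epsilon$. For all $t\in\mathcal T$, all $\Delta\ne0$ with $\lambda_n\|\Delta_{S^c}\|_1\le\kappa\|\Delta\|_t$, and all real $y_1,\dots,y_m$,
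$$
\frac1n\sum_l\pi_l^{tu}\{i:|X_i^\top\Delta-y_l|\le\kappa\|\Delta\|_t\}\le\epsilon. \tag{A.4}
$$

*Proof.* Work on the event of Lemma 2, and assume $\sum_iH_i(tu)^2\le8n$ for all $t\in\mathcal T$ (Proposition 1). Fix $t$ and normalize $\|\Delta\|_t=1$. Put $\alpha=\Delta^\parallel/(1+t)$ and $v=\Delta^\perp$. For small $c_0$,
$$
\alpha^2+\|v\|_2^2=1,\qquad v\perp u,\qquad\lambda_n\|v\|_1\le\kappa+\lambda_n\sqrt s\le2\kappa. \tag{A.5}
$$
Write $(1+t)z=\nu(z)+\zeta(z)$ for the integer and fractional parts, and let $\mathcal B_\nu=\{i:\nu(z_i)=\nu\}$. On $\mathcal B_\nu$, the quantity $X_i^\top\Delta$ differs from $\alpha\zeta(z_i)+X_i^\top v$ by a constant. For $\omega\in[\kappa,1]$ to be chosen, let
$$
Q_\nu=\max_x|\{i\in\mathcal B_\nu:|\alpha\zeta(z_i)+X_i^\top v-x|\le\omega\}| .
$$

Let $\mathcal G$ contain, from each $\mathcal B_\nu$, the $Q_\nu$ members with the largest $Z_i$. Then $\mathcal G\cap\mathcal B_\nu\cap\mathcal R_l$ has $\min(Q_\nu,|\mathcal B_\nu\cap\mathcal R_l|)$ elements. The $l$th set in (A.4) has at most this many elements in $\mathcal B_\nu\cap\mathcal R_l$. Within a bin, the weights $e^{tz_i}$ differ by a factor of at most $e$. Hence the left side of (A.4) is at most
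$$
\frac en\sum_l\pi_l^{tu}(\mathcal G)=\frac en\sum_{i\in\mathcal G}H_i(tu)\le e\Big(\frac8n\sum_\nu Q_\nu\Big)^{1/2}.
$$
It remains to make $n^{-1}\sum_\nu Q_\nu$ smaller than $\epsilon^2/(8e^2)$, uniformly over (A.5).

Fix $M\ge1$. By Lemma 2(a), at most $Cn/M$ indices have $|z_i|>M$ or $|X_i^\top v|>M$. If any other index is counted in $Q_\nu$, the maximizing $x$ satisfies $|x|\le M+2$. Let $\chi(x)=\min\{1,(2-|x|)_+\}$. Then
$$
\frac1n\sum_\nu Q_\nu\le\frac CM+\sup_g\frac1n\sum_ig(X_i),\qquad g(X)=1\{|z|\le M\}\,\chi\Big(\frac{\alpha\zeta(z)+X^\top v-x_{\nu(z)}}\omega\Big),
$$
where $z=X^\top u$ and the supremum is over (A.5) and $|x_\nu|\le M+2$.

To bound $\mathbb Eg$, write $X^\top v=\|v\|_2\xi$, where $\xi$ is the projection of $X$ on a unit vector orthogonal to $u$. Inside $[-M,M]^2$, the set of $(z,\xi)$ where $g\ne0$ has area at most $CM^2\omega$. If $\|v\|_2\ge1/2$, this follows by integrating first in $\xi$. Otherwise $|\alpha|\ge1/2$, and we integrate first in $z$ over each of the at most $4M(1+t)$ bins. Condition 1 gives $\mathbb Eg\le C/M^2+CM^2\omega$.

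Symmetrization and the contraction inequality give
$$
\mathbb E\sup_g\Big\{\frac1n\sum_ig(X_i)-\mathbb Eg\Big\}\le\frac C\omega\Big\{\frac1{\sqrt n}+\kappa+M\sqrt{\frac{M(1+t)}n}\Big\}.
$$
The three terms come from $\alpha$, $v$ and $(x_\nu)$. The second uses the sub-Gaussian maximal inequality over $p$ coordinates. The third uses Cauchy–Schwarz over the bins. By the bounded differences inequality, the supremum exceeds its mean by $1/M$ with probability at most $e^{-2n/M^2}$. Choose $M$ large, and then $\omega$, $\kappa$ and $c_0$ small, in that order. A union bound over $\mathcal T$ finishes the proof. ∎

## B Proof of Proposition 1

Let $w_i=e^{tz_i}$ and $B_l=\sum_{l'\le l}(\sum_{i\in\mathcal R_{l'}}w_i)^{-1}$. Risk sets are nested, so $\sum_{l'\le l}\pi_{l'}^{tu}(i)=w_iB_l$ for $i\in\mathcal R_l$. In particular, writing $H_i=H_i(tu)$, we have $H_{i_l}=w_{i_l}B_l$. For an integer $r\ge2$, telescoping and (A.1) give
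$$
\sum_iH_i^r\le r\sum_l\sum_i\pi_l^{tu}(i)(w_iB_l)^{r-1}\le r\sum_l\mathbb E(H_{i_l}^{r-1}\mid\mathcal F_l). \tag{B.1}
$$
Thus $\mathbb E\sum_iH_i^r\le r\,\mathbb E\sum_i\delta_iH_i^{r-1}$. The case $r=2$ is the first claim. Iterating gives $\mathbb E\sum_iH_i^6\le720n$, so $\max_iH_i\le\sqrt n$ except with probability $720n^{-2}$.

Put $\xi_l=\min(H_{i_l},\sqrt n)$ and $\bar\xi_l=\mathbb E(\xi_l\mid\mathcal F_l)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$
\mathbb E\exp\Big\{n^{-1/2}\sum_l(\bar\xi_l/2-\xi_l)\Big\}\le1 .
$$
As $\sum_l\xi_l\le m\le n$, it follows that $\mathbb P(\sum_l\bar\xi_l>4n)\le e^{-\sqrt n}$.

When $\max_iH_i\le\sqrt n$, we have $w_iB_l\le\sqrt n$ for all $l$ and all $i\in\mathcal R_l$. On that event $\bar\xi_l=\mathbb E(H_{i_l}\mid\mathcal F_l)$, and (B.1) gives $\sum_iH_i^2\le2\sum_l\bar\xi_l$. ∎

## C Proof of Theorem 1

We intersect all events with that of Lemma 2. Let $\Omega\in\mathcal F_1$ be the event in Lemma 2(b).

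### C.1 Part (i)

Lemma 2(a) and (A.2) give $1+\|\mathbf X\beta\|_1/n\le C\{1+\mathcal P(\beta)\}(1+\|\beta\|_2)$. Lemma 3 and $\log(1+x)\le1+x/2$ now give the first inequality.

For the second, put $Y_l=-\log\{n_t\pi_l^{tu}(i_l)\}$, so that $\mathcal L(tu)=V(t)+n^{-1}\sum_lY_l$. On $\Omega$, for $x\ge0$,
$$
\mathbb P(Y_l\ge x\mid\mathcal F_l)\le\pi_l^{tu}\{i:\pi_l^{tu}(i)\le e^{-x}/n_t\}\le Ce^{-x}. \tag{C.1}
$$
The first step is (A.1), because the indicator of this set is nonincreasing in $z_i$ on $\mathcal R_l$. The second step is immediate if $t\le1$, since then $n\le2n_t$. If $t>1$, the subjects with $n_t\pi_l^{tu}(i)\in(e^{-x-r-1},e^{-x-r}]$ have $z_i$ in an interval of length $1/t\le2/(1+t)$. There are at most $Cn_t$ of them, and we sum over $r\ge0$.

Hence $\mathbb E(e^{Y_l/2}\mid\mathcal F_l)\le C$ on $\Omega$. Chernoff's bound gives $\mathbb P(\Omega,\ \sum_lY_l>C_0n)\le e^{-n}$. Take a union bound over $\mathcal T$. ∎

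### C.2 Part (ii)

Let $\kappa\le1/2$ be a number, fixed below, that does not depend on $P_0$. Applying (A.2) to $\beta_{S^c}$ and taking $A$ large gives
$$
\lambda_n\|\beta_{S^c}\|_1\le\tfrac\kappa2(1+\|\beta^\perp\|_2). \tag{C.2}
$$
Every $b$ on the segment from $tu$ to $\beta$ then satisfies $\lambda_n\|b\|_1\le2(1+\|b\|_2)$. By Lemmas 2(a) and 3,
$$
\mathcal L(b)\ge V(\|b\|_2)-C, \tag{C.3}
$$
where $C$ depends on neither $P_0$ nor $\kappa$.

Let $\Delta=\beta-tu$ and $f_i=X_i^\top\Delta$. Define $y_l$ and $\theta_l$ by
$$
\sum_i\pi_l^{tu}(i)e^{f_i-y_l}=1,\qquad \theta_l=\sum_i\pi_l^{tu}(i)e^{(f_i-y_l)/2}.
$$
Applying (C.3) at the midpoint and using (3.1),
$$
-\frac2n\sum_l\log\theta_l=\mathcal L(\beta)+\mathcal L(tu)-2\mathcal L\Big(\frac{\beta+tu}2\Big)\le E':=E+2\log(2E)+C .
$$
Jensen's inequality and $m/n\ge\delta_*/2$ yield $n^{-1}\sum_l\theta_l\ge2\epsilon$, where $\epsilon=\delta_*e^{-E'/\delta_*}/4$. Now take $\kappa=\kappa(\epsilon^2,K)$ from Lemma 4.

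For any $r>0$, split the sum defining $\theta_l$ according to whether $f_i-y_l$ lies below, inside or above $[-r,r]$. Cauchy–Schwarz on the middle part gives
$$
\theta_l\le\big[\pi_l^{tu}\{i:|f_i-y_l|\le r\}\big]^{1/2}+2e^{-r/2}.
$$
If $\|\beta^\perp\|_2\ge1$, then (C.2) shows that Lemma 4 applies to $\Delta$. Taking $r=\kappa\|\Delta\|_t$ and summing over $l$ gives $2\epsilon\le\epsilon+2e^{-r/2}$. In all cases, therefore, $\|\beta^\perp\|_2\le R':=2\kappa^{-1}\log(2/\epsilon)$.

Finally, the segment contains a point $b$ with $b^\parallel=\beta_+^\parallel$. By (C.3) and convexity,
$$
V(\beta_+^\parallel+R')-C\le\mathcal L(b)\le V(t)+E+C_0 .
$$
Since $m/n\ge\delta_*/2$, this bounds $(1+t)/(1+\beta_+^\parallel)$ in terms of $E$ alone. ∎

### C.3 Part (iii)

*Curvature.* Let $\psi(x)=e^x-1-x$. For any $b$, with $y_l=\log\sum_i\pi_l^b(i)e^{X_i^\top\Delta}$,
$$
\mathcal L(b+\Delta)-\mathcal L(b)-\langle\nabla\mathcal L(b),\Delta\rangle=\frac1n\sum_l\sum_i\pi_l^b(i)\,\psi(X_i^\top\Delta-y_l). \tag{C.4}
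$$
Take $b=\beta^*$, $N=\|\Delta\|_\Gamma$ and $\kappa=\kappa(\delta_*/4,K)$. If $\lambda_n\|\Delta_{S^c}\|_1\le\kappa N$, Lemma 4 shows that (C.4) is at least $(\delta_*/4)\psi(-\kappa N)\ge c_1\min(N^2,N)$. Otherwise we use only that it is nonnegative. In both cases it is at least
$$
c_1\min(N^2,N)-c_1\kappa^{-1}\lambda_n\|\Delta_{S^c}\|_1. \tag{C.5}
$$

Let $W=1_\Omega\{\|\nabla\mathcal L(\beta^*)_S\|_2+|\langle\nabla\mathcal L(\beta^*),\beta^*\rangle|\}$. By (1.2), on $\Omega$,
$$
|\langle\nabla\mathcal L(\beta^*),\Delta\rangle|\le WN+\|\nabla\mathcal L(\beta^*)\|_\infty\|\Delta_{S^c}\|_1 .
$$
It remains to bound the score.

*Coordinates of the score.* The variable $-n\nabla_j\mathcal L(\beta^*)$ is the sum of the martingale differences $X_{i_lj}-\mathbb E(X_{i_lj}\mid\mathcal F_l)$. Its variance is at most $\mathbb E\sum_iX_{ij}^2\le K^2n$. Hence $\mathbb E\|\nabla\mathcal L(\beta^*)_S\|_2^2\le K^2s/n$.

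Its quadratic and predictable variations sum to at most $2\sum_iX_{ij}^2+3\sum_iH_i(\beta^*)X_{ij}^2$. This is at most $Cn$ by Proposition 1, Lemma 2(c) and Cauchy–Schwarz. Theorem 2.1 of Bercu and Touati (2008) states that a square integrable martingale started at zero satisfies
$$
\mathbb P(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y)\le2e^{-x^2/(2y)} .
$$
A union bound gives $\|\nabla\mathcal L(\beta^*)\|_\infty\le C\lambda_n$ with probability at least $1-C/n$.

*Radial score.* Take $t=\Gamma$ in the definition of $Y_l$. Then $n\langle\nabla\mathcal L(\beta^*),\beta^*\rangle=\sum_l\{Y_l-\mathbb E(Y_l\mid\mathcal F_l)\}$. So it suffices to show
$$
\mathbb E\Big(1_\Omega\sum_lY_l^2\Big)\le Cn. \tag{C.6}
$$
The positive parts are controlled by (C.1). For the negative parts, use the bins $\mathcal B_\nu$ of Lemma 4. If $i_l$ is the $r$th last failure in its bin, then $\pi_l^{\beta^*}(i_l)\le e/r$, and so $(-Y_l)_+^2\le C\sqrt{n_\Gamma/r}$. Thus $\sum_l(-Y_l)_+^2\le C\sum_\nu\sqrt{n_\Gamma|\mathcal B_\nu|}$.

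Let $\omega_\nu=1+\nu^2/(1+\Gamma)^2$. Then $\sum_\nu\omega_\nu^{-1}\le C(1+\Gamma)$ and $\mathbb E\sum_\nu\omega_\nu|\mathcal B_\nu|\le Cn$. Cauchy–Schwarz gives $\mathbb E\sum_\nu|\mathcal B_\nu|^{1/2}\le C\sqrt{n(1+\Gamma)}$, which proves (C.6).

The curvature claim in Remark 1 also follows from (C.6), since $n\beta^{*\top}\nabla^2\mathcal L(\beta^*)\beta^*=\sum_l\operatorname{Var}(Y_l\mid\mathcal F_l)$. ∎

## D Proof of Theorem 2

We work on the events of Theorem 1, with part (ii) used for the two values of $E$ specified below. We also assume $W^2\le Cs/(n\varepsilon_0)$, which implies $W^2\le Cc_0$. By Markov's inequality and $\varepsilon_0\ge n^{-1/2}$, all this holds with probability at least $1-\varepsilon_0$. The rest of the proof is deterministic. The constants $A$ and $c_0$ are chosen last.

### D.1 Two basic inequalities

Write $F_k=F(\beta^k)$, and define
$$
\mathcal M_k(b)=\mathcal L(b)+\lambda\|b\|_1+h(\beta^k)+\langle\nabla h(\beta^k),b-\beta^k\rangle,\qquad G_k(b)=F_k-\mathcal M_k(b).
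$$
The function $\mathcal M_k$ is convex, majorizes $F$, and equals $F_k$ at $\beta^k$. The line search rule, the strong convexity of $\Psi_k$ and the convexity of $\mathcal L$ give, for every $b$,
$$
F_{k+1}+\frac{\phi_{k+1}}2\|\beta^{k+1}-b\|_2^2\le\mathcal M_k(b)+\frac{\phi_{k+1}}2\|\beta^k-b\|_2^2. \tag{D.1}
$$
In particular, $F_k-F_{k+1}\ge\frac12\phi_{k+1}\|\beta^{k+1}-\beta^k\|_2^2$.

Now let $b$ be supported in $S$, and put $I=\{j\in S:\beta_j^k\operatorname{sign}(b_j)<a\lambda\}$. Coordinate $j$ contributes $\lambda|\beta_j^k|-\lambda|b_j|-\nabla_jh(\beta^k)(b_j-\beta_j^k)$ to the penalty part of $G_k(b)$. This equals $|\beta_j^k|p_\lambda'(|\beta_j^k|)$ for $j\notin S$, and zero for $j\in S\setminus I$. Since $\|\nabla h\|_\infty\le\lambda$,
$$
G_k(b)\ge\mathcal L(\beta^k)-\mathcal L(b)+U(\beta^k)-2\lambda\sum_{j\in I}\min(|b_j|,|\beta_j^k-b_j|). \tag{D.2}
$$

### D.2 Passing through the scales

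Let $\eta\in(0,1)$ be a constant, fixed in Section D.3. Put $k_0=0$. For $1\le q\le q_*$, let $k_q$ be the first $k\ge k_{q-1}$ with $G_k(t_qu)\le\eta$.

*Norm and time.* We claim that, for a constant $B\ge2$ not depending on $\eta$,
$$
\|\beta^k\|_2\le B(1+t_q),\qquad\tau_k\le C(1+t_q)^2/\eta\qquad(k_{q-1}\le k\le k_q). \tag{D.3}
$$
Multiply (D.1) by $2/\phi_{k+1}$ and sum. For $k$ in this range we obtain
$$
\|\beta^k-t_qu\|_2^2+2\eta(\tau_k-\tau_{k_{q-1}})\le\|\beta^{k_{q-1}}-t_qu\|_2^2+\frac2{\phi_0}(F_0-F_k). \tag{D.4}
$$
Since $F_0\le V(0)$, (3.1) gives, for every $k$,
$$
F_0-F_k\le\log(1+\|\beta^k\|_2)+C_0. \tag{D.5}
$$
Therefore $\|\beta^k\|_2\le2t_q+\|\beta^{k_{q-1}}\|_2+\frac14\|\beta^k\|_2+C$. By induction, $\|\beta^{k_{q-1}}\|_2\le B(1+t_q)/2$; for $q=1$ this holds because $\beta^0=0$. The norm bound follows with $B=4(2+C)$. Inserting it into (D.4) and summing over the scales gives the time bound. As $\tau_k\to\infty$, every $k_q$ is finite.

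*Objective value.* Define, in this order,
$$
R_1=R(B+C_0+2),\qquad E_1=C_0+3+\tfrac\mu2R_1^2,
$$
$$
P_0=2\{E_1+1+C_0+\log(1+B)\},\qquad R_2=R(B+E_1+1).
$$
We show by induction that $F_{k_q}\le V(t_q)+E_1$. This holds for $q=0$. Assume it for $q-1$, and let $k_{q-1}\le k\le k_q$.

By descent, $F_k\le V(t_q)+E_1+1$. Then (3.1) and (D.3) give $\mathcal P(\beta^k)\le P_0$. Theorem 1(ii) yields
$$
\|(\beta^k)^\perp\|_2\le R_2,\qquad1+t_q\le R_2\{1+(\beta^k)_+^\parallel\}. \tag{D.6}
$$
Take $b=t_qu$ in (D.2). For $j\in I$ we have $(\beta^k)_+^\parallel|u_j|\le a\lambda+|(\beta^k)_j^\perp|$. Hence, for small $c_0$,
$$
2\lambda\sum_{j\in I}t_q|u_j|\le2R_2\{(1+R_2)\lambda\sqrt s+a\lambda^2s\}\le\eta .
$$
At $k=k_q$ this gives
$$
\mathcal L(\beta^{k_q})+U(\beta^{k_q})\le\mathcal L(t_qu)+2\eta\le V(t_q)+C_0+2. \tag{D.7}
$$
A second application of Theorem 1(ii) improves the radius to $\|(\beta^{k_q})^\perp\|_2\le R_1$. Now (A.3) and (D.7) give $F_{k_q}\le V(t_q)+E_1$, which closes the induction.

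Write $k_*=k_{q_*}$. We have proved (4.1) for $k\le k_*$.

### D.3 Staying near $\beta^*$

Let $N_k=\|\beta^k-\beta^*\|_\Gamma$, so that $N_{k_*}\le B+1+R_1$. Choose $D_0$ such that $\phi_0x^2/2>E_1+C_0+\log(2+x)$ for all $x>D_0$. Put $\bar N=B+1+R_1+D_0$ and $\rho=c_1/(3\bar N)$. For large $A$, (3.2) and (A.3) imply
$$
\mathcal L(\beta)-\mathcal L(\beta^*)+U(\beta)\ge\rho\|\beta-\beta^*\|_\Gamma^2-\frac{W^2}{4\rho}\qquad\text{if }\|\beta-\beta^*\|_\Gamma\le\bar N. \tag{D.8}
$$
By (D.7) and (D.8), $N_{k_*}^2\le C(\eta+c_0)$. Then (A.3) gives $F_{k_*}\le\mathcal L(\beta^*)+C(\eta+c_0)$.

Since $F_k$ decreases and $U\le\mathcal P$, any $k\ge k_*$ with $N_k\le\bar N$ satisfies $N_k^2\le C(\eta+c_0)$. Choose $\eta$ and $c_0$ so that this bound is at most $1/256$.

Suppose that $k\ge k_*$ and $N_k\le1/16$, and let $x=\|\beta^{k+1}-\beta^k\|_2$. Then $1+\|\beta^{k+1}\|_2\le(1+\Gamma)(2+x)$. By (3.1),
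$$
\phi_0x^2/2\le F_k-F_{k+1}\le E_1+C_0+\log(2+x).
$$
So $x\le D_0$, whence $N_{k+1}\le\bar N$ and then $N_{k+1}\le1/16$. By induction, $N_k\le1/16$ for all $k\ge k_*$. Together with (3.1), this proves (4.1) for $k\ge k_*$.

### D.4 Geometric convergence

**Lemma 5.** Let $b$ be supported in $S$, with $\|b-\beta^*\|_\Gamma\le1/16$ and $F_{k_*}-F(b)\le1$. Suppose that, for a constant $0<\rho'\le\min(1,\phi_0)$ and some $\zeta_0\ge0$,
$$
\mathcal L(\beta^k)-\mathcal L(b)+U(\beta^k)\ge\rho'\|\beta^k-b\|_\Gamma^2-\zeta_0\qquad(k\ge k_*).
$$
Assume $a_*\ge\max(4a,64/\rho')$ and $a_*\lambda\sqrt s\le1$, and let $S_b=\{j\in S:|b_j|<a_*\lambda\}$. Then for all $k\ge0$,
$$
\|\beta^k-b\|_\Gamma^2\le C\big[\exp\{-c\tau_k/(1+\Gamma)^2\}+\zeta_0+\lambda^2|S_b|\big].
$$

*Proof.* Let $k\ge k_*$, $\Delta=\beta^k-b$ and $N=\|\Delta\|_\Gamma\le1/8$. Apply (1.2) to $\Delta$ and to $b-\beta^*$, and eliminate $\beta^*$. This gives $\Delta=\alpha b+v$ with $|\alpha|\le2N\le1/4$ and $\|v\|_2\le2N$. In particular, $\|\Delta_{S_b}\|_1\le4N\sqrt{|S_b|}$.

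For $j\in I\setminus S_b$ we have $|\Delta_j|\ge\frac34|b_j|$, and hence $|v_j|\ge|b_j|/2\ge a_*\lambda/2$. It follows that $\lambda|\Delta_j|\le2\lambda|v_j|\le4v_j^2/a_*$. Therefore
$$
2\lambda\|\Delta_{I\cup S_b}\|_1\le8\lambda\sqrt{|S_b|}\,N+32N^2/a_*\le\tfrac34\rho'N^2+C\lambda^2|S_b| .
$$
Put $\zeta=\zeta_0+C\lambda^2|S_b|$, $G_k=G_k(b)$ and $e_k=F_k-F(b)$. By (D.2), $G_k\ge\rho'N^2/4-\zeta$.

The difference $e_k-G_k=\mathcal M_k(b)-F(b)\ge0$ is the linearization error of $h$. It vanishes on $S\setminus(I\cup S_b)$. It is at most $\mu N^2/2$ on $S^c$, and at most $2\lambda\|\Delta_{I\cup S_b}\|_1$ on the remaining coordinates. Thus
$$
N^2\le4(G_k+\zeta)/\rho',\qquad G_k\le e_k\le C(G_k+\zeta). \tag{D.9}
$$

If $G_k<\zeta$, then $e_k\le2C\zeta$, and this bound persists by descent. If $G_k\ge\zeta$, then $\|\Delta\|_2^2\le8(1+\Gamma)^2G_k/\rho'$. In that case apply (D.1) at the point $\beta^k-\theta\Delta$, with $\theta=\rho'/\{8\phi_{k+1}(1+\Gamma)^2\}\le1$. Convexity of $\mathcal M_k$ gives
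$$
e_{k+1}\le e_k-\theta G_k+\tfrac12\phi_{k+1}\theta^2\|\Delta\|_2^2\le e_k-\tfrac12\theta G_k\le\Big\{1-\frac c{\phi_{k+1}(1+\Gamma)^2}\Big\}e_k .
$$
Hence $e_k\le2C\zeta+\exp\{-c(\tau_k-\tau_{k_*})/(1+\Gamma)^2\}$. Since $\tau_{k_*}\le C(1+\Gamma)^2$, (D.9) proves the lemma for $k\ge k_*$. For $k<k_*$, both $\|\beta^k-b\|_\Gamma$ and $\tau_k/(1+\Gamma)^2$ are bounded, by (D.3) and (D.6). ∎

Apply the lemma with $b=\beta^*$, $\rho'=\min(\rho,1,\phi_0)$ and $\zeta_0=W^2/(4\rho)$. Its hypotheses hold by Section D.3, and we obtain (4.2). ∎

## E Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By (3.2) and $W<c_1$, a minimizer $\hat\beta^0$ exists and satisfies $\|\hat\beta^0-\beta^*\|_\Gamma\le W/c_1$. By (1.2), $\hat\beta^0=(1+\alpha)\beta^*+v$, where $v$ is supported in $S$ and $|\alpha|\le\|v\|_2\le W/c_1$.

With probability at least $1-C/n$, we have $\max_i\|X_{iS}\|_2^2\le C(s+\log n)$. The assumption on $s$ then gives $|\alpha|\log n\le1$ and $\|\mathbf Xv\|_\infty\le1$.

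Any probability vector $\pi$ on at most $n$ points satisfies
$$
\frac{\pi(i)^{1+\alpha}}{\sum_{i'}\pi(i')^{1+\alpha}}\le e^2\{\pi(i)+n^{-2}\}.
$$
For $\alpha\ge0$, this holds because the denominator is at least $n^{-\alpha}$. For $\alpha<0$, the denominator is at least $1$ and the numerator is at most $n^{2|\alpha|}\max\{\pi(i),n^{-2}\}$. Consequently,
$$
\pi_l^{\hat\beta^0}(i)\le e^4\{\pi_l^{\beta^*}(i)+n^{-2}\}. \tag{E.1}
$$

Use Lemma 4 with $\epsilon=\delta_*/(8e^4)$. By (E.1), the lower bound (C.5) holds for (C.4) at $b=\hat\beta^0$, with other constants. Since $\nabla\mathcal L(\hat\beta^0)_S=0$, this proves uniqueness.

Assume (4.3), with $c_2<1$ and $1/A$ small. The same lower bound and (A.3) give
$$
\mathcal L(\beta)-\mathcal L(\hat\beta^0)+U(\beta)\ge\rho'\|\beta-\hat\beta^0\|_\Gamma^2\qquad\text{if }\|\beta-\hat\beta^0\|_\Gamma\le1,
$$
for a constant $\rho'>0$. By (D.8), $F(\hat\beta^0)\ge\mathcal L(\beta^*)-W^2/(4\rho)$, so $F_{k_*}-F(\hat\beta^0)\le1$. Lemma 5 applies with $\zeta_0=0$ and $S_b=\emptyset$, and gives (4.4).

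For $j\notin S$, the quantity $|\phi_{k+1}\beta_j^k-\nabla_j\tilde{\mathcal L}(\beta^k)|$ converges to $|\nabla_j\mathcal L(\hat\beta^0)|<\lambda$. Soft-thresholding therefore sets coordinate $j$ to zero for all large $k$. The coordinates in $S$ have nonzero limits.

For the last assertion, the first part of (4.3) follows from $|\hat\beta_j^0|\ge|\beta_j^*|/2-W/c_1$. For $j\notin S$, write $X_{ij}=X_{iS}^\top\vartheta_j+\xi_{ij}$. Under the stated assumptions, the Gaussian residuals $\xi_{ij}$ are independent of all $(X_{iS},T_i,T_i^c)$, and these determine $\hat\beta^0$. Since $\nabla\mathcal L(\hat\beta^0)_S=0$,
$$
\nabla_j\mathcal L(\hat\beta^0)=-\frac1n\sum_i\xi_{ij}\{\delta_i-H_i(\hat\beta^0)\}.
$$
This is conditionally Gaussian with mean zero. Its conditional variance is at most $C/n$, by (E.1) and Proposition 1. A union bound gives $\|\nabla\mathcal L(\hat\beta^0)\|_\infty\le C\lambda_n\le c_2\lambda$ outside a further event of probability $C/n$. ∎

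*Proof of Theorem 4.* The first claim follows from $\tau_k\ge k/\bar\phi$. For the second, Cauchy–Schwarz, (D.1) and (D.5) give
$$
\|\beta^k\|_2^2\le\tau_k\sum_{r=1}^k\phi_r\|\beta^r-\beta^{r-1}\|_2^2\le2\tau_k\{\log(1+\|\beta^k\|_2)+C_0\}.
$$
If $\|\beta^k-\beta^*\|_2\le\Gamma/2$, then $\|\beta^k\|_2\ge\Gamma/2$, and the bound on $\tau_k$ follows. ∎

## F Proof of Proposition 2

Here $\mathcal L$ denotes the least squares loss, and (D.1) still holds. Let $\Pi$ be the projection onto the row space of $\mathbf X$, and let $b$ be the minimum norm solution of $\mathbf Xb=y$. For small constants $\epsilon$ and $c_3\le1/6$, the following hold with probability tending to one.

(a) The singular values of $\mathbf X/\sqrt n$ lie in $[1/3,3]$. Also $\|\mathbf X_{\mathcal I}^\top r\|_2\ge\sqrt n\|r\|_2/4$ for all $r\in\mathbb R^n$ and all column sets $\mathcal I$ with $|\mathcal I|\ge(1-\epsilon)p$.

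(b) $\|\beta^*-\Pi\beta^*\|_2\ge2\Gamma/3$ and $F_0\le C\Gamma^2$.

(c) Every $\beta$ with $\|\beta-b\|_2\le c_3\Gamma$ has at least $(1-\epsilon)p$ coordinates larger than $a\lambda$ in absolute value.

For (a), the singular values of an $n\times d$ standard Gaussian matrix with $d\ge n$ lie within $\sqrt n+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take a union bound over $\mathcal I$.

For (b) and (c), rotational invariance gives $\|\Pi u\|_2^2\to1/2$. It also gives $\Pi u=(u+g/\sqrt p)/2+o_{\mathbb P}(1)$ in $\ell_2$, for a standard Gaussian vector $g$. Moreover, $\|b-\Pi\beta^*\|_2=O_{\mathbb P}(1)$. With probability tending to one, at most $\epsilon p/2$ coordinates have $|\sqrt p\,u_j+g_j|\le\epsilon/2$. For small $c_3$, an $\ell_2$ perturbation of size $2c_3\Gamma$ moves at most $\epsilon p/2$ coordinates by more than $\epsilon\Gamma/(8\sqrt p)$. Since $\Gamma/(\lambda\sqrt p)\to\infty$, (c) follows.

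*The iterates approach $b$.* By (a), $\phi_k\le\max(\phi_0,9\gamma_u)$. Each step has the form
$$
\phi_{k+1}(\beta^{k+1}-\beta^k)=-\nabla\mathcal L(\beta^k)-\nabla h(\beta^k)-\lambda\xi^{k+1},\qquad\xi^{k+1}\in\partial\|\beta^{k+1}\|_1. \tag{F.1}
$$
The last two terms have combined norm at most $2\lambda\sqrt p$. We also have $\|\nabla\mathcal L\|_2^2\ge2\mathcal L/9$ and $\mathcal P\le ap\lambda^2$. So, for a large constant $C_2$, $F_{k+1}\le(1-c)F_k$ as long as $F_k>C_2p\lambda^2$.

The first index $k'$ with $F_{k'}\le C_2p\lambda^2$ is therefore at most $C\log\{\Gamma/(\lambda\sqrt p)\}$. Since $\nabla\mathcal L$ lies in the row space,
$$
\max_{k\le k'}\|\beta^k-\Pi\beta^k\|_2\le Ck'\lambda\sqrt p=o(\Gamma),\qquad\|\Pi\beta^{k'}-b\|_2\le3\sqrt{2F_{k'}}=o(\Gamma).
$$

*The iterates remain near $b$.* Let $k\ge k'$ and $d=\beta^{k+1}-\beta^k$, and suppose that $\|\beta^{k+1}-b\|_2\le c_3\Gamma$. By (F.1) and Lipschitz continuity of the gradients, the vector with entries
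$$
\nabla_j\mathcal L(\beta^{k+1})+\operatorname{sign}(\beta_j^{k+1})\,p_\lambda'(|\beta_j^{k+1}|),\qquad j\in\operatorname{supp}(\beta^{k+1}),
$$
has norm at most $C\|d\|_2$. The penalty derivative vanishes on the large coordinates given by (c). Hence (a) yields $\mathcal L(\beta^{k+1})\le C\|d\|_2^2$ and $\|\nabla\mathcal L(\beta^{k+1})\|_2\le C\|d\|_2$. It follows that the sum of $p_\lambda'(|\beta_j^{k+1}|)^2$ over the support is at most $C\|d\|_2^2$.

Let $\bar p=p_\lambda(a\lambda)\asymp\lambda^2$ and $D(x)=\operatorname{dist}(x,\bar p\,\mathbb Z)$. Both SCAD and MCP satisfy $0\le\bar p-p_\lambda(x)\le ap_\lambda'(x)^2$ for $x>0$. Therefore
$$
D(F_{k+1})\le C\|d\|_2^2\le C(F_k-F_{k+1}).
$$
Since $D$ is $1$-Lipschitz, $D\le C(F_k-F_{k+1})$ throughout $[F_{k+1},F_k]$. Thus
$$
\|d\|_2\le C\sqrt{F_k-F_{k+1}}\le C\int_{F_{k+1}}^{F_k}D(x)^{-1/2}\,dx .
$$
The integral of $D^{-1/2}$ over $[0,C_2p\lambda^2]$ is at most $Cp\lambda$. So the total length of these steps is at most $Cp\lambda$, which is below $c_3\Gamma/4$ when the constant in the proposition is large.

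Any single step after $k'$ has length at most $C\lambda\sqrt p=o(\Gamma)$. Induction now gives $\|\beta^k-b\|_2\le c_3\Gamma/2$ for all $k\ge k'$. As $\Pi b=b$, we have $\|\beta^k-\Pi\beta^k\|_2\le\Gamma/6$ for every $k\ge0$. By (b), $\|\beta^k-\beta^*\|_2\ge\Gamma/2$. ∎
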